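# Strategic Buyers Can Be Easier to Price than Truthful Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts a price in each of $T$ rounds to a buyer whose valuations are drawn i.i.d. from an arbitrary unknown distribution on $[0,1]$. If the buyer is truthful, the minimax regret against the best fixed price is $\widetilde\Theta(T^{2/3})$. We show that it drops to $\widetilde\Theta(\sqrt T)$ if he exactly maximizes his $\gamma$-discounted surplus, for every fixed $\gamma\in(0,1)$ known to the seller. More generally, with $H=\gamma/(1-\gamma)$, we give an algorithm with regret $\widetilde O(\min\{T^{2/3},\sqrt{T/H}\}+H)$, and we prove a lower bound that matches it up to logarithmic factors whenever $H\le T^{1/5}$. For fixed $\gamma$ and a fixed distribution whose revenue curve is differentiable at a positive interior maximum, the same algorithm has regret $-\Omega(T)$.

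## 1 Introduction

An ad exchange meets the same advertiser many times. When that advertiser has no serious competitor, the reserve price acts as a posted price, which the exchange can tune from past sales. The advertiser, in turn, has reason to consider how today's purchase will affect tomorrow's price.

Learning algorithms for this problem usually treat such foresight as a source of corrupted feedback. They limit the buyer's lies and aim for the regret attainable against a truthful buyer, plus a penalty that grows with his patience. Mohri and Muñoz Medina (2015) obtain in this way a regret of $\widetilde O(\sqrt T+T^{1/4}/\log(1/\gamma))$ under a curvature assumption. They regard the first term as unavoidable, because it is unavoidable with a truthful buyer, and ask whether the dependence on $\gamma$ can be improved.

Their analysis replaces the exactly optimizing buyer by an $\epsilon$-strategic one, who eventually stops lying. We show that the lies removed by this relaxation are valuable to the seller, and that truthful lower bounds fail for the exact optimizer. Let $H=\gamma/(1-\gamma)$. For a seller who knows $\gamma$, the minimax regret over all distributions on $[0,1]$ is as follows.

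| Patience | Minimax regret |
|---|---|
| $H\le T^{-1/3}$ | $\widetilde\Theta(T^{2/3})$ |
| $T^{-1/3}\le H\le T^{1/5}$ | $\widetilde\Theta(\sqrt{T/H})$ |
| $T^{1/5}<H<T^{1/3}$ | between $\Omega(H)$ and $\widetilde O(\sqrt{T/H})$ |
| $T^{1/3}\le H\le T$ | $\widetilde\Theta(H)$ |

The lower bound $\Omega(H)$ is due to Amin et al. (2013). The other bounds are proved here, and we do not close the gap in the third row. Over a polynomial range of $H$, the regret thus *decreases* with the buyer's patience. At $H=T^{1/3}$ it is $\widetilde\Theta(T^{1/3})$.

The reason is that pricing is statistically hard when many prices are almost optimal. The seller can then use a low almost-optimal price as a reward for accepting a high one. The reward costs the seller almost nothing, and a forward-looking buyer will pay a surcharge to obtain it. Once enough prices are tied, the surcharge exceeds what could be gained by finding the best of them.

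Section 2 reviews earlier results and Section 3 fixes the model. Section 4 gives the algorithm and its analysis, with one case deferred to the appendix. Section 5 proves the lower bound.

## 2 Previous work

For truthful buyers, Kleinberg and Leighton (2003) established the rate $\widetilde\Theta(\sqrt T)$ when the revenue curve has a unique maximizer with negative second derivative. Without this assumption their rate is $\widetilde\Theta(T^{2/3})$, and the lower bound already holds for i.i.d. valuations.

Amin et al. (2013) introduced strategic regret. They proved that every algorithm has regret at least $\frac1{12}\sum_{t=1}^T\gamma^{t-1}=\Omega(\min\{T,1+H\})$ for some point mass. Haghtalab et al. (2022) improved on the bound of Mohri and Muñoz Medina (2015) by combining successive elimination with delayed feedback. Their bound, $\widetilde O(\sqrt T+H)$, is the best we know of for random valuations. It still requires the curvature assumption. Ours requires no assumption on the distribution, and its first term is smaller by a factor $\sqrt H$ when $H\ge1$. Faster rates are known for a fixed valuation (Drutsa, 2017), particularly if menus may replace posted prices (Zuo, 2026).

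It is well known in dynamic mechanism design that linking sales over time can raise revenue above that of a fixed price (Papadimitriou et al., 2016; Ashlagi et al., 2016). Agrawal et al. (2018) do so with a mechanism that has good and bad states, and the subscription in our appendix is a form of the advance selling they discuss. Vanunts and Drutsa (2019) study gains from unequal discounting for a fixed valuation. These works give the seller information about the distribution. Our question is whether such gains can pay for learning it, uniformly over distributions, including those for which the gains vanish.

We borrow the use of delays from the work of Amin et al. and Haghtalab et al. Our search combines elimination (Even-Dar et al., 2006) with adaptive refinement (Kleinberg et al., 2008). Our lower bound perturbs an equal-revenue curve, as Kleinberg and Leighton do. It also uses recursive multipliers in the spirit of Marcet and Marimon (2019) and a stopped Hellinger argument (Jacod and Shiryaev, 2003).

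## 3 Setup

### 3.1 Scenario

The seller knows $T$ and $\gamma\in(0,1)$ and commits to a possibly randomized algorithm. In round $t$, the algorithm maps the public history $h=(p_{1:t-1},a_{1:t-1})$ to a price $p_t\in[0,1]$. The buyer knows the algorithm and the distribution $\mathcal D$. He privately observes a fresh valuation $v_t\sim\mathcal D$ and accepts ($a_t=1$) or rejects ($a_t=0$). For real $x$, let
$$G(x)=\mathcal D(v\ge x),\qquad f(x)=xG(x),\qquad S(x)=\mathbb E(v-x)_+=\int_x^\infty G .$$
Let $p^*$ maximize $f$ on $[0,1]$ and put $\mu=f(p^*)$. The strategic regret is
$$\mathrm{Reg}_T=T\mu-\mathrm{Rev},\qquad \mathrm{Rev}=\mathbb E\sum_{t=1}^Ta_tp_t .$$
The notation $\widetilde O$ hides absolute constants and powers of $\log T$. We have not optimized either.

### 3.2 Strategic buyers

The buyer's continuation values are defined by $U_{T+1}=0$ and
$$U_t(h)=\mathbb E_{p_t,v_t}\max_{a\in\{0,1\}}\big\{a(v_t-p_t)+\gamma U_{t+1}(h,p_t,a)\big\}. \tag{1}$$
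They lie in $[0,1+H]$. The buyer is *strategic* if he always chooses a maximizing action, breaking ties arbitrarily. This is Definition 1 of Mohri and Muñoz Medina (2015). All our results concern this buyer, and not their $\epsilon$-strategic relaxation.

A strategic buyer accepts when $v_t$ is above the *threshold*
$$\theta_t=p_t-\gamma\big[U_{t+1}(h,p_t,1)-U_{t+1}(h,p_t,0)\big]$$
and rejects when it is below. Consequently,
$$U_t(h)=\mathbb E_{p_t}\big[S(\theta_t)+\gamma U_{t+1}(h,p_t,0)\big]. \tag{2}$$

## 4 Regret Analysis

Set $L=20\ln T$, $\tau=\lceil(1+H)L\rceil$ and $\xi=T^{-10}$. We may assume that $T$ exceeds an absolute constant, that $H\le T/L^3$, and that $\mu>1/T$. Otherwise the desired bound holds for every algorithm.

We first remove atoms. The algorithm chooses from past actions either a nominal price $p\in[T^{-2},1]$ or *no offer*. No offer means posting $1$ and ignoring the response. A nominal price is posted as $p-u_t$, where $u_t$ is independent and uniform on $[0,T^{-2}]$.

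The buyer then faces exactly the game with nominal prices and valuations $v_t+u_t$. These have density at most $T^2$. Their revenue curve dominates $f$ and has maximum at most $\mu+T^{-2}$, and the rebates cost at most $1/T$ in total. In this section and the appendix, prices are therefore nominal, and $v,G,f,S,\mu,p^*$ refer to the smoothed valuations.

**Lemma 1.** *Suppose two pricing rules, possibly with infinite horizons, post the same price in round $t$ and make the same offers in the next $\tau$ rounds, whatever the buyer does. Then his thresholds in round $t$ differ by at most $\xi$.*

*Proof.* Under either rule, each value $U_{t+1}$ exceeds the value of the game truncated after round $t+\tau$ by an amount in $[0,\gamma^\tau(1+H)]$. Moreover, $2\gamma^\tau(1+H)\le\xi$. □

A *probe* posts one price a prescribed number of times. A *batch* is a prescribed list of probes followed by $\tau$ rounds with no offer. Its results are used only after it ends.

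By Lemma 1, thresholds in a probe are within $\xi$ of the price, so a lie has probability at most $2\xi T^2$ per round. In the absence of lies, Bernstein's inequality shows that a probe of length $n$ yields estimates satisfying
$$|\widehat G(p)-G(p)|\le\sqrt{\frac{G(p)L}{n}}+\frac Ln,\qquad |\widehat f(p)-f(p)|\le\sqrt{\frac{f(p)L}{n}}+\frac Ln, \tag{3}$$
except with probability $2T^{-10}$. The exceptional events here and in the appendix have total probability $O(T^{-3})$ and affect the regret by $o(1)$, so we argue on their complement. On an exceptional event, any infeasible instruction is replaced by no offer.

Let $M=\lceil\ln T\rceil$, $w_j=2^{-j}$ and $\mathcal P_j=\{e^{-iw_j}:0\le i\le M/w_j\}$. Since $p^*\ge\mu>e^{-M}$, rounding $p^*$ down to $\mathcal P_j$ gives a price with revenue at least $e^{-w_j}\mu$.

**Step 1: scale.** For $r=1,\frac12,\frac14,\dots$, run a batch that probes each price of $\mathcal P_1$ for $\lceil400L/r\rceil$ rounds. Stop when some estimate $\widehat f(p)$ is at least $r$, and set $\bar\mu=4r$.

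By (3), the estimation error is at most $(f(p)+r)/30$. Hence stopping implies $\mu\ge29r/31$, and stopping occurs whenever $r\le\mu/2$. It follows that
$$\mu\le\bar\mu\le5\mu .$$
This step uses $O(L)$ batches and $O(L^2/\mu)$ probe rounds, so its regret is $\widetilde O(1+H)$.

**Step 2: elimination.** Proceed through levels $j=1,2,\dots$. Level $j$ starts with a candidate set $A_j$ and ends with a set of survivors $B_j$, where
$$A_1=\mathcal P_1,\qquad A_j=\{p,\ pe^{w_j}:p\in B_{j-1}\}\cap\mathcal P_j .$$
The level consists of batches $i=1,\dots,j$. Batch $i$ probes each remaining candidate $n_i=\lceil20L/(\bar\mu w_i^2)\rceil$ times. It then discards those whose estimated revenue is more than $3\bar\mu w_i$ below the largest estimate. Only $O(L)$ levels can start before time runs out.

**Lemma 2.** *The following hold at each level $j$.*

*(a) Every $p\in\mathcal P_j$ with $f(p)\ge(1-w_j)\mu$ lies in $A_j$ and is not discarded.*

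*(b) Every survivor of batch $i$ has $f(p)\ge(1-18w_i)\mu$.*

*(c) The regret of the level is $\widetilde O\big(\sqrt{\mu T|A_j|}+1+H\big)$.*

*(d) $|A_j|=\widetilde O(T^{1/3})$.*

*Proof.* By (3), the errors in batch $i$ are at most $\mu w_i$.

For (a), use induction on $j$. If $j>1$, one of $p$ and $pe^{-w_j}$ lies in $\mathcal P_{j-1}$ and has revenue at least $(1-w_j)^2\mu\ge(1-w_{j-1})\mu$. Thus $p\in A_j$. In batch $i$, its estimate is at least $(1-2w_i)\mu$ and no estimate exceeds $(1+w_i)\mu$, so it survives.

A price as in (a) exists, so the largest estimate is at least $(1-2w_i)\mu$. A survivor's true revenue is at most $15\mu w_i+\mu w_i$ below the largest estimate, which proves (b).

By (b), prices probed in batch $i$ lose at most $36\mu w_i$ per round. They occupy at most $\min\{T,|A_j|n_i\}\le\sqrt{T|A_j|n_i}$ rounds. Summing over batches and adding the pauses proves (c).

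Finally, $|A_j|\le2M/w_j$, and for $j>1$ also $|A_j|\le2T/n_{j-1}=O(Tw_j^2)$. Hence $|A_j|^3=O(TM^2)$. □

Elimination alone therefore has regret $\widetilde O(T^{2/3}+H)$. The next step ends the search as soon as the set of survivors becomes large.

**Step 3: coupons.** Let $\kappa=\min\{1,H\bar\mu\}$ and $K=\lceil16000/\kappa\rceil$. Suppose a level $j$ ends with $Kw_j\le1$ and $|B_j|>2K$. Write $w=w_j$, let $b'$ be the smallest survivor, and let $b$ be the $(K+1)$-st smallest. Set
$$z=100bw,\qquad k=\lceil b/\bar\mu\rceil .$$
For the rest of the game, post $b+z$ until it is accepted, then post $b'$ for exactly $k$ *coupon rounds*, and repeat. At least $K$ survivors exceed $b$, so $b+z\le be^{Kw}\le1$.

**Proposition 1.** *If Step 3 starts with $n$ rounds remaining, its expected revenue is at least $(1+w)\mu(n-\tau)$.*

*Proof.* Put $q=G(b)$ and $\Gamma=\gamma+\dots+\gamma^k$. Since $w\le1/16000$, Lemma 2(b) gives $q\ge\mu/(2b)\ge\bar\mu/(10b)$. Since $\gamma^{-k}\ge1+k/H$,
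$$\Gamma=H(1-\gamma^k)\ge\frac{Hk}{H+k}\ge\frac12\min\{H,k\}.$$
Thus $\Gamma q\ge\kappa/20$. Also, $b-b'\ge b(1-e^{-Kw})\ge bKw/2$, which exceeds $2\xi$.

Consider the scheme with an infinite horizon. Let $V$ be the buyer's value and $\theta$ his threshold when he holds no coupon. By (2), $V=S(\theta)/(1-\gamma)$. His discounted continuation value is $\Gamma S(b')+\gamma^{k+1}V$ after accepting, and $\gamma V=\Gamma S(\theta)+\gamma^{k+1}V$ after rejecting. Hence
$$\theta=b+z-\Gamma\big(S(b')-S(\theta)\big).$$
If $\theta\ge b-\xi$, the subtracted term is at least
$$\Gamma q(b-b')/2\ge\kappa bKw/80\ge2z.$$
This gives $\theta\le b-z<b-\xi$, a contradiction. By Lemma 1, the actual threshold is therefore below $b$ in every non-coupon round before the last $\tau$ rounds.

In coupon rounds the buyer's action has no later effect, so he is truthful. Each such round falls short of the target $(1+w)\mu$ by at most $19\mu w$ in expectation. Since $k\mu\le b+\mu\le3b$, we can cover these shortfalls by charging $57bw$ to each sale at price $b+z$. After this charge, a non-coupon round before the last $\tau$ rounds earns in expectation at least
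$$q(b+43bw)\ge(1-18w)(1+43w)\mu\ge(1+w)\mu .$$
The remaining non-coupon rounds earn a nonnegative amount. □

Let $C_0=4\cdot10^{10}$. The algorithm runs Steps 2 and 3 if $H\bar\mu<C_0L$. Otherwise the buyer expects many purchases within his horizon, and the algorithm uses quantity discounts instead. That procedure and the proof of the next proposition are in the appendix.

**Proposition 2.** *If $H\bar\mu\ge C_0L$, the seller can continue after Step 1 with regret $\widetilde O(\sqrt{T/H}+H)$.*

**Theorem 1.** *For every $\gamma\in(0,1)$ known to the seller, every distribution on $[0,1]$ and every strategic buyer, the algorithm satisfies*
$$\mathrm{Reg}_T\le\widetilde O\Big(\min\big\{T^{2/3},\sqrt{T/H}\big\}+H\Big).$$

*Proof.* If $H\bar\mu\ge C_0L$, then $H\ge1$ and Proposition 2 gives the bound.

Otherwise, a level that does not trigger Step 3 has at most $\max\{2K,MK+1\}$ survivors. So $|A_j|=O(KL)$ at every level that starts. Moreover,
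$$\mu K=O(\mu+1/H)=O(L/H).$$
By Lemma 2(c) and (d), each of the $O(L)$ levels has regret within the stated bound. By Proposition 1, Step 3 adds at most $\tau$. □

Under a smoothness assumption, the same algorithm beats the benchmark.

**Corollary 1.** *Fix $\gamma\in(0,1)$ and a distribution with $\mu>0$ whose revenue curve is differentiable at a maximizer $p^*\in(0,1)$. There is a constant $c=c(\gamma,\mathcal D)>0$ such that $\mathrm{Reg}_T\le-cT$ for all sufficiently large $T$.*

*Proof.* For large $T$ we have $H\bar\mu<C_0L$, and $K$ is at most an integer $K'$ independent of $T$. The original revenue curve has derivative zero at $p^*$. We can thus fix $j$, independently of $T$, such that $K'w_j\le1$ and the $2K'+1$ points of $\mathcal P_j$ nearest $p^*$ all earn at least a fraction $1-w_j/2$ of the optimum.

For large $T$, these points satisfy Lemma 2(a) after smoothing. Step 3 therefore starts by the end of level $j$, after polylogarithmically many rounds. Proposition 1 applies with $w\ge w_j$. □

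In particular, this covers every distribution that satisfies the curvature assumption of Mohri and Muñoz Medina (2015) at an interior maximizer.

## 5 Lower bound

A lower bound must overcome two obstacles that are absent in the truthful case. The seller may earn more than $\mu$ per round. Also, the buyer's threshold depends on all of $\mathcal D$, so his response to one price can reveal demand at other prices. The next lemma addresses the first obstacle. The parameters $q,K,w$ are defined afresh in this section, and $\rho=1-\gamma$.

**Lemma 3.** *Suppose $\mathcal D$ has no atoms and $G(1/4)=q\le\rho/2$. Let $I_t=\mathbb 1_{\theta_t<1/4}$. For every algorithm there are random variables $\lambda_t\in[\rho,1+2Hq]$ such that*
$$\mathrm{Rev}\le\sum_t\mathbb E\big[f(\theta_t)+(1-\lambda_t)S(\theta_t)\big],\qquad \sum_t\mathbb E[1-\lambda_t]\le H\sum_t\mathbb E[\lambda_tI_t].$$

*Proof.* Set $\lambda_1=1$ and
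$$\lambda_{t+1}=\rho+\gamma\lambda_t\frac{(1-I_t)(1-a_t)}{1-G(\theta_t)},$$
where the fraction is zero if $I_t=1$. Since $2Hq\le\gamma$, we have $\rho+\gamma(1+2Hq)/(1-q)\le1+2Hq$. The stated range follows by induction.

The variable $\lambda_t$ is a function of the history $h$. Given $h$ and $p_t$, the buyer rejects with probability $1-G(\theta_t)$. By (2) and $U_{t+1}\ge0$,
$$\begin{aligned}\mathbb E[\lambda_{t+1}U_{t+1}]&=\rho\,\mathbb E U_{t+1}+\mathbb E\big[\lambda_t(1-I_t)\gamma U_{t+1}(h,p_t,0)\big]\\&\le\rho\,\mathbb EU_{t+1}+\mathbb E\big[\lambda_t(U_t-S(\theta_t))\big].\end{aligned}$$
Summing over $t$ gives
$$\sum_t\mathbb E[\lambda_tS(\theta_t)]\le U_1+\rho\sum_t\mathbb EU_{t+1}=\sum_t\mathbb E[U_t-\gamma U_{t+1}]=\sum_t\mathbb E[a_t(v_t-p_t)].$$
Since $\mathbb E[a_tv_t]=\mathbb E[f(\theta_t)+S(\theta_t)]$, the first inequality follows. The second follows by unrolling the identity $\mathbb E[1-\lambda_{t+1}]=\gamma\mathbb E[1-\lambda_t]+\gamma\mathbb E[\lambda_tI_t]$. □

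We now construct the hard distributions. Assume $H\le T^{1/3}$. For a small absolute constant $c>0$, set
$$q=\frac\rho{10^4},\qquad\eta=\frac{\rho q}{16},\qquad K=\big\lceil60\min\{1/\gamma,T^{1/3}\}\big\rceil,\qquad w=\sqrt{\frac{cK}{qT}}.$$
We have $\gamma K\le61$. Considering $\gamma\le1/2$ and $\gamma>1/2$ separately shows that $K/\rho=O(T^{1/3})$. Hence $Kw\le\rho/16$ if $c$ is small enough. Let $x_i=\frac12+iw$ and $J_i=[x_{i-1},x_i)$.

Define a continuous survival function by
$$G_0(x)=\begin{cases}1,&x\le0,\\ q,&\eta\le x\le1/2,\\ q/(2x),&1/2\le x\le x_K,\\ 0,&x\ge x_K+\rho/16.\end{cases}$$
On the two remaining intervals, interpolate so that $\alpha_0=\arcsin\sqrt{G_0}$ is linear. The optimal revenue of $G_0$ is $q/2$.

For $1\le i\le K$, let $G_i$ agree with $G_0$ outside $J_i$. On the left half of $J_i$ it equals $G_0(x_{i-1})$, and on the right half it decreases linearly to $G_0(x_i)$. An index $i$ marks quantities associated with the resulting distribution $\mathcal D_i$. We have
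$$|G_i-G_0|\le2qw\,\mathbb 1_{J_i},\qquad \Delta_i:=\max f_i-q/2\ge qw/4 .$$

Each public history determines the thresholds $\theta^i_t$ for all $i$ simultaneously. Let $N_i$ count the rounds with $\theta_t^i\in J_i$, and let $N_{\rm low}$ count those with $\theta_t^0<1/4$.

**Proposition 3.** *Every algorithm satisfies*
$$\mathrm{Reg}_T(\mathcal D_0)\ge\eta\,\mathbb E_0N_{\rm low}-\frac{qwT}{32},\qquad \mathrm{Reg}_T(\mathcal D_i)\ge\frac{qw}4\,\mathbb E_i[T-N_i]-\frac{qwT}{32}\quad(i\ge1).$$

*Proof.* Fix $i\ge0$, with $\Delta_0=0$ and $J_0=\emptyset$. Let $s(\theta)=S_i(\theta)-S_i(1/2)$. Since $HS_i(1/2)\le Hq\rho/8\le q/8$, Lemma 3 gives $\mathrm{Rev}\le\sum_t\mathbb E_i\Psi(\theta^i_t,\lambda_t)$, where
$$\Psi(\theta,\lambda)=f_i(\theta)+(1-\lambda)s(\theta)+\frac{\lambda q}8\mathbb 1_{\theta<1/4}.$$
It suffices to prove that, for $\lambda\in[\rho,1+2Hq]$,
$$\Psi(\theta,\lambda)\le\frac q2+\frac{qw}{32}+\Delta_i\mathbb 1_{\theta\in J_i}-\eta\mathbb 1_{\theta<1/4}.$$

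If $\theta<1/4$, then $f_i+s\le\int_0^{1/2}G_i\le q/2+\eta$ and $s\ge q/4$. Thus $\Psi\le q/2+\eta-\rho q/8=q/2-\eta$.

If $1/4\le\theta\le1/2$, then $\Psi=q/2-\lambda q(1/2-\theta)\le q/2$.

If $\theta>1/2$, then $s\le0$ and $\Psi\le f_i+2Hq|s|$. Up to $x_K$, the second term is at most $2Hq^2Kw\le qw/32$, as required. Beyond $x_K$, wherever $G_i>0$,
$$-G_i'/G_i=2|\alpha_0'|\cot\alpha_0\ge\frac{32}\rho\,\alpha_0(x_K)\cot\alpha_0(x_K)\ge16.$$
The derivative of $f_i+2Hq|s|$ is then $(1+2Hq)G_i+\theta G_i'\le0$, so the bound at $x_K$ extends to all larger $\theta$. □

The first inequality addresses the second obstacle. Responses are most sensitive to the distribution when the threshold is low, and a seller with small regret cannot induce low thresholds often.

**Theorem 2.** *There is an absolute constant $c'>0$ with the following property. If $H\le T^{1/5}$, then for every algorithm there is a distribution with a density on $[0,1]$ for which, against a strategic buyer,*
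$$\mathrm{Reg}_T\ge c'\min\big\{T^{2/3},\sqrt{T/H}\big\}.$$

*Proof.* Since $qwT=\sqrt{cKqT}$ is at least a constant times the stated minimum, it suffices to find a distribution with regret at least $qwT/32$. We may assume $\mathrm{Reg}_T(\mathcal D_0)\le qwT$. Proposition 3 then gives
$$\mathbb E_0N_{\rm low}\le\min\{T,\ 2qwT/\eta\}. \tag{4}$$

We have $\|S_i-S_0\|_\infty\le2qw^2$. Backward induction in (1) gives $|U^i_t-U^0_t|\le2qw^2/\rho$ at every history. Therefore
$$|\theta_t^i-\theta_t^0|\le\zeta:=4Hqw^2,\qquad \zeta\le w,\qquad\zeta=O\Big(\frac c{\rho T}\Big).$$
In each round, at most three indices $i$ can thus satisfy $\theta_t^i\in J_i$. Fix $i\ge1$ with $\mathbb E_0N_i\le3T/K$.

Let $\alpha_i=\arcsin\sqrt{G_i}$ and $\phi_t=|\alpha_i(\theta_t^i)-\alpha_0(\theta_t^0)|$. Given the history and the price, the Hellinger affinity between the two laws of $a_t$ is $\cos\phi_t$.

By construction, $|\alpha_i-\alpha_0|\le2\sqrt q\,w\,\mathbb 1_{J_i}$. Also, $|\alpha_0'|$ is at most $2/\eta$ on $[0,\eta]$ and at most $32\sqrt q/\rho$ elsewhere. Since $\eta+\zeta<1/4$,
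$$\phi_t\le2\sqrt q\,w\,\mathbb 1_{\theta_t^i\in J_i}+\frac{32\sqrt q\,\zeta}\rho+\frac{2\zeta}\eta\mathbb 1_{\theta_t^0<1/4}.$$
Squaring and summing yields
$$\mathbb E_0\sum_t\phi_t^2\le36c+O\Big(\frac{c^2}{\rho^3T}\Big)+O\Big(\frac{c^2\,\mathbb E_0N_{\rm low}}{\rho^6T^2}\Big). \tag{5}$$
The second term is $O(c^2)$, and so is the third if $\gamma\le1/2$. If $\gamma>1/2$, then $K=O(1)$, and (4) gives $\mathbb E_0N_{\rm low}=O(\rho^{-3/2}T^{1/2})$. The third term is then $O(c^2\rho^{-15/2}T^{-3/2})=O(c^2)$, because $1/\rho=1+H\le2T^{1/5}$. Choose $c$ so that the right side of (5) is at most $10^{-3}$.

By Markov's inequality, the event
$$E=\Big\{N_i\le T/2,\ \sum_t\phi_t^2\le10^{-2}\Big\}$$
has $\mathbb P_0(E)\ge0.8$. Define a law $\mathbb Q$ on public histories that uses the same seller algorithm. In round $t$, it uses the acceptance probability of $\mathbb P_i$ if $\sum_{u\le t}\phi_u^2\le10^{-2}$, and that of $\mathbb P_0$ otherwise. Then $\mathbb Q(E)=\mathbb P_i(E)$.

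Consider a history at which an amount $B$ of the budget $10^{-2}$ is unspent. The continuations under $\mathbb Q$ and $\mathbb P_0$ have affinity at least $1-B/2$. This follows by backward induction from
$$\cos\phi\,\big(1-(B-\phi^2)/2\big)\ge1-B/2\qquad(\phi^2\le B).$$
The total variation distance between $\mathbb Q$ and $\mathbb P_0$ is hence at most $\sqrt{1-(1-1/200)^2}\le0.1$. Thus $\mathbb P_i(E)\ge0.7$, and Proposition 3 gives
$$\mathrm{Reg}_T(\mathcal D_i)\ge\frac{0.7\,qwT}8-\frac{qwT}{32}\ge\frac{qwT}{32}.\qquad\square$$

Only the last term of (5) requires $H\le T^{1/5}$. If an algorithm never posts a price below $1/3$, then $\theta^0_t\ge1/3-H\,\mathbb E_0v\ge1/3-Hq>1/4$, and that term vanishes. For such algorithms, the bound holds for all $H\le T^{1/3}$.

## 6 Conclusion

Truthful lower bounds do not limit a seller who faces an exactly optimizing buyer with a known discount factor. For fixed $\gamma$, the minimax regret over all distributions is $\widetilde\Theta(\sqrt T)$. Up to logarithmic factors, we have also determined its dependence on $\gamma$ outside the range $T^{1/5}<H<T^{1/3}$. Within that range, low prices might let the seller learn from the buyer's own knowledge of $\mathcal D$, and we do not know whether this improves on $\sqrt{T/H}$. It also remains open how much of the gain survives when $\gamma$ is unknown.

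## A Proof of Proposition 2

The seller first finds a price $b\ge p^*$ at which demand is close to $G(p^*)$. He then sells a quota of units at $b$ and further units at a discount. The buyer expects to exceed the quota, so his threshold is close to the discounted price, although he pays $b$ for most units.

Set
$$\epsilon_0=10^{-4},\qquad\delta=20\sqrt{\frac L{H\bar\mu}}\le\epsilon_0,\qquad\ell=\lfloor H/8\rfloor\ge H/9 .$$
Let $C_1=10^8$, and let $C_2$ be a sufficiently large absolute constant. Let $\omega$ be the smallest integer power of $2$ that is at least $C_2\sqrt{L/(\bar\mu T)}$. Since $H\le T/L^3$ and $T$ is large, $2\omega\le\delta$. Note also that $1/\mu\le H$.

### A.1 The base price and the quota

Run Step 2 through level $22$, without coupons, and put $w=2^{-22}$. Let $x$ and $y'$ be the smallest and largest survivors, and let $y=\min\{1,y'e^w\}$. By Lemma 2(a), $p^*\in[x,y]$.

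Suppose first that $x<(1-\epsilon_0)y$. Let $P$ be the largest estimate in the last batch, divided by $1-2w$. Then $\mu\le P\le(1+4w)\mu$, and
$$\mathbb Ev\ge xG(x)+(y'-x)G(y')\ge(1+0.9\epsilon_0)(1-18w)\mu\ge(1+\epsilon_0/2)P .$$
In particular, $P\le1$. The seller offers a subscription: he posts $P$ until the first rejection and makes no offer afterwards.

With an infinite horizon, always accepting is worth $(\mathbb Ev-P)/(1-\gamma)$. The threshold is therefore at most $P-H\epsilon_0P/2\le-P$. By Lemma 1, the buyer accepts in all but possibly the last $\tau$ rounds. The total regret is $O(HL^2)$, which settles this case.

Now assume $x\ge(1-\epsilon_0)y$.

**Lemma 4.** *Let $\delta\le\epsilon\le\epsilon_0$ and $(1-\epsilon)y_0\le x_0\le y_0$. Suppose that $p^*\le y_0$ and $G(x_0)\ge\mu/2$. In $O(HL^2)$ rounds, the seller can find $z\in[x_0,y_0]$ with $p^*\le z$ and $G(z)\ge(1-4\epsilon)G(x_0)$.*

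*Proof.* By (3), a probe of length $O(L/(\bar\mu\epsilon^2))=O(H)$ estimates $G$ at any point of $[x_0,y_0]$ to within $\epsilon G(x_0)/4$. Run each probe as a separate batch, and let $g=\widehat G(x_0)$.

If $\widehat G(y_0)\ge(1-3\epsilon)g$, return $y_0$. Otherwise bisect. A midpoint with estimate above $(1-2\epsilon)g$ becomes the left endpoint, one with estimate below $(1-3\epsilon)g$ becomes the right endpoint, and any other is returned. The true values at the endpoints always differ by at least $\epsilon G(x_0)/4$. Since $G$ is $T^2$-Lipschitz, the search ends after $O(L)$ steps.

The returned point satisfies $G(z)\ge(1-4\epsilon)G(x_0)$. If $z\ne y_0$, it also satisfies $G(z)<(1-\epsilon)G(x_0)$. In that case $f(p)<f(x_0)$ for all $p\in[z,y_0]$, so $p^*\le z$. □

Apply Lemma 4 to $[x,y]$ with $\epsilon=\epsilon_0$ to obtain $b_1$. Apply it again to $[(1-2\omega)b_1,b_1]$ with $\epsilon=\delta$ to obtain $b_2$. Set $b=b_2$ if $b_2\ge(1-\omega)b_1$, and $b=b_1$ otherwise. Write
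$$q=G(p^*),\qquad d^*=1-p^*/b .$$
Then $0\le d^*\le\epsilon_0$, $\mu\le bq\le1.001\mu$, and $G(b)\ge(1-4\epsilon_0)q$. If $d^*\le\omega$, then necessarily $b=b_2$ and $p^*\ge(1-2\omega)b_1$, so that $G(b)\ge(1-4\delta)q$.

One more probe of length $O(H)$ gives $\widehat g$ with $|\widehat g-G(b)|\le\delta G(b)$. Define the quota $m=\lfloor(1-4\delta)\widehat g\ell\rfloor$. Since $\delta^2G(b)\ell\ge4L$,
$$(1-6\delta)G(b)\ell\le m\le(1-3\delta)G(b)\ell .$$
It follows that
$$m\ge(1-\beta)q\ell,\qquad\text{where}\quad\beta=\begin{cases}10\delta,&d^*\le\omega,\\10^{-3},&\text{otherwise.}\end{cases} \tag{6}$$
In both cases $\beta\le10^{-3}$. Everything so far takes $O(HL^2)\le T/4$ rounds.

### A.2 Quantity discounts

For $\omega/16\le d\le1/32$, *tariff $d$* operates on a block of $\ell$ rounds. It posts $b$ until $m$ units have been sold in the block, and $(1-d)b$ afterwards. A final incomplete block is replaced by no offers, at a cost of at most $\ell$.

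The schedule in Section A.3 has the following delay property. When a block starts, the assignment of tariffs and pauses is already fixed until $\tau$ rounds after that block ends.

**Lemma 5.** *Condition on any history before a block with tariff $d$. With probability at least $1-16T^{-10}$, at least $m$ units are sold in the block and all its thresholds lie in $[(1-2d)b,(1-d/2)b]$.*

*Proof.* With a fixed assignment of tariffs, the blocks are separate decision problems for the buyer. By the delay property and Lemma 1, the actual thresholds are within $\xi$ of those of the game consisting of this block alone.

In that game, let $V(t,n)$ be the value in round $t$ after $n$ sales. If $n\ge m$, the threshold is $(1-d)b$. Otherwise it is
$$b-\gamma\big[V(t+1,n+1)-V(t+1,n)\big].$$
Any plan for future purchases gives the same surplus from these two states, except that its $(m-n)$-th purchase, if made, is cheaper by $db$ from state $n+1$. The bracket thus lies in $[0,db]$, and all thresholds lie in $[(1-d)b,b]$.

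In particular, the optimal plan from state $n$ buys whenever $v>b$. Using that plan from state $n+1$ shows that the threshold is at most $b-\gamma^\ell db\,\pi_t$. Here $\pi_t$ is the probability that at least $m-n$ of the block's valuations after round $t$ exceed $b+\xi$.

Let $X$ count all valuations in the block that exceed $b+\xi$. The upper bound on $m$ and Bernstein's inequality give $\mathbb P(X\le m)\le2T^{-10}$. The actual buyer has bought at every earlier such valuation, so
$$\pi_t\ge\mathbb P(X>m\mid v_{1:t-1}).$$
By Doob's maximal inequality, with probability at least $1-16T^{-10}$ these conditional probabilities stay above $7/8$ through the end of the block. On that event, $X>m$. Since $\gamma^\ell\ge7/8$, the actual thresholds lie between $(1-d)b-\xi$ and $b-(7/8)^2db+\xi$. The claim follows from $\xi\le db/4$. □

A block with $s\ge m$ sales earns $(1-d)bs+dbm$. Let $\psi(d)=G((1-d)b)$, which is nondecreasing and satisfies $\psi(d^*)=q$. By Lemma 5 and (6), the conditional expected revenue per round of tariff $d$ is at least
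$$\mu+(1-d)b\big(\psi(d/2)-q\big)+bq(d^*-\beta d)-O(T^{-10}). \tag{7}$$
Call $d$ *safe* if $d\ge2d^*$. For a safe tariff, $\psi(d/2)\ge q$, so its expected regret per round is at most $2\beta\mu d+O(T^{-10})$.

### A.3 Choosing the discount

Start with $d=2^{-7}$, which is safe. While $d>\omega$, run the following test.

1. Schedule $\lceil C_1L/(\bar\mu d^2\ell)\rceil$ pairs of blocks. Each pair uses tariff $d$ and then tariff $d/16$. Let $n_d$ be the number of rounds scheduled for each tariff.
2. After each pair, let $Z$ be $b$ times the difference between the test's total sales under $d$ and under $d/16$. An *alarm* occurs when $Z$ first exceeds $\bar\mu dn_d/100$.
3. End the test at the first pair boundary at least $\tau$ rounds after an alarm. If the schedule runs out first, end it after a pause of $\tau$ rounds.
4. If there was an alarm, use tariff $4d$ for the rest of the game. Otherwise halve $d$.

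If $d$ reaches $\omega$, use tariff $\omega$ for the rest of the game. This schedule has the delay property. For $C_2$ large, the tests take $O(C_1L/(\bar\mu\omega^2)+L\tau)\le T/4$ rounds.

We have $b\psi(2d)\le2\mu$, and the choice of $C_1$ ensures $\sqrt{2\mu Ln_d}+L\le\mu dn_d/1000$. Apply Lemma 5, together with Bernstein's inequality for the counts of valuations in each prefix of the test. After $n$ rounds of each tariff,
$$nb\big(\psi(d/2)-\psi(d/8)\big)-\frac{\mu dn_d}{500}\le Z\le nb\big(\psi(2d)-\psi(d/32)\big)+\frac{\mu dn_d}{500}. \tag{8}$$

*Every value of $d$ reached is safe.* Suppose $d$ is safe and $d/2$ is not, so that $d^*>d/4$. Optimality of $p^*$ gives $(1-d/8)\psi(d/8)\le(1-d^*)q$. Hence
$$\psi(d/2)-\psi(d/8)\ge q-\psi(d/8)\ge qd/8.$$
By (8), a completed test has $Z>\mu dn_d/20\ge\bar\mu dn_d/100$. So there is an alarm, and $d$ is not halved.

*After an alarm, the final tariff earns at least $\mu+\mu d/500$ per round.* By (8), an alarm implies $b(\psi(2d)-\psi(d/32))\ge0.008\mu d$. Apply (7) to the safe tariff $4d$, noting that $4\beta dbq\le0.0041\mu d$. If $d^*\le d/32$, then $q\le\psi(d/32)$ and
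$$(1-4d)b\big(\psi(2d)-q\big)\ge0.007\mu d.$$
Otherwise $bqd^*\ge\mu d/32$. Either case gives the claim.

It remains to sum the regret. The preliminary rounds and pauses cost $O(HL^2)$. Summing a geometric series over the tests gives
$$\sum_d\bar\mu dn_d=O(C_1L/\omega+\ell). \tag{9}$$

**Case $d^*\le\omega/32$.** Every tariff used is safe, and $\beta=10\delta$. By (9), the tests cost $O(\delta L/\omega+\ell)$. The final tariff has negative regret after an alarm and costs $O(\delta\mu\omega T)$ otherwise. Both $\delta L/\omega$ and $\delta\mu\omega T$ are $O(L\sqrt{T/H})$.

**Case $d^*>\omega/32$.** A block of tariff $d/16$ with $s\ge m$ sales earns at least $(1-d)bs+dbm$. In each test, these blocks therefore earn at least the revenue of the tariff-$d$ blocks minus $(1-d)Z$. At the end of the test,
$$Z\le\bar\mu dn_d/100+\tau+3\ell.$$
The tariff-$d$ blocks are safe, so (9) bounds the total regret of the tests by $O(C_1L/\omega+L\tau)$.

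The final tariff earns at least $\mu+\mu\omega/500$ per round. This was shown above when there is an alarm. Without one, it follows from (7) and $d^*-\beta\omega\ge\omega/40$. The final tariff runs for at least $T/3$ rounds, so it gains at least
$$\frac{\mu\omega T}{1500}\ge\frac{C_2^2L}{7500\,\omega}$$
over the benchmark. For $C_2$ large, this cancels the term $O(C_1L/\omega)$.

In both cases the regret is $O(L\sqrt{T/H}+HL^2)$. □
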